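# A short stability proof for geometric tracking of thrust vectoring UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper a short proof is given of the stability theorem of Invernizzi and Lovera for Unmanned Aerial Vehicles with thrust vectoring. The theorem states that, for a feasible reference, suitable gains and initial errors in a prescribed set, the tracking errors decay exponentially while the control force remains in a spherical sector. Both conclusions are obtained from the variation of constants formula for the position loop, with no Lyapunov function for the coupled system. The force bound uses only the monotonicity of the attitude energy, and the gains are subject to one explicit inequality. The decay is proved for bounded desired angular velocity. This assumption is missing from the original statement, and an example shows that without it convergence can fail for every choice of gains.

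## 1 Introduction

Unmanned Aerial Vehicles (UAVs) with tilted or tiltable propellers can steer their thrust relative to the airframe, within limits on its direction and magnitude. A tracking controller must therefore make the errors vanish while requesting only forces that can be delivered. Invernizzi and Lovera [5] designed such a controller, building on the torque law of Bullo and Murray [2] and on the quadrotor controller of Lee, Leok and McClamroch [8]. Their main result [5, Proposition 5] asserts that gains exist for which both goals are met on an explicit set of initial conditions. Its proof adds a cross term to each of two energies and studies their sum, which leads to eight $2\times2$ comparison matrices and three coupled conditions on the parameters.

Later analyses concern different control laws or conclusions. The journal paper [6] establishes almost global asymptotic tracking. In [7] the position feedback is saturated, and asymptotic stability is deduced from reduction theorems for cascades. For the quadrotor controller, Serry, Chang and Liu [11] obtain local exponential stability for all positive gains, together with thrust bounds, from a composite Lyapunov function and a nonlinear differential inequality. Closest to the present convergence argument is the cascade proof of Lopez [9], who also bounds the force mismatch through the error quaternion. That proof uses another torque law, assumes a bounded velocity error and does not treat force limits. Closest to the present force estimate are [4,10], where a bounded attitude error is treated as a disturbance of the position loop.

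In this work the two conclusions of the theorem are proved separately. The position error obeys a stable linear equation whose input is small with the attitude error. Since the attitude energy does not increase, one convolution estimate bounds the force. Since that energy also decays exponentially when the desired angular velocity is bounded, Grönwall's inequality gives convergence for all positive definite gains. The rate of decay plays no part in the force bound, so it never has to be computed or balanced against the position gains.

The tools are classical. The quaternion form of the attitude potential is well known (see, e.g., [1]). The one cross term that is differentiated below is of the type used by Wen and Kreutz-Delgado [12] and in [2]. Bounding a peak response by the integral of an impulse response is standard [3]. No lemma of [5] is used.

One correction to the statement is needed. Boundedness of the desired angular velocity is not assumed in [5], although it is in the sequel [7, Assumption 1]. The convergence claim is false without it.

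Sections 2 and 3 introduce the model and the errors. Section 4 states the results, and Section 5 examines the assumptions by two examples. The stability proofs are in the Appendix.

## 2 Mathematical modelling

Norms are Euclidean or induced by the Euclidean norm. Positive definite matrices are symmetric, and $\lambda_m$, $\lambda_M$ denote the extreme eigenvalues. The identity matrix is $I$, and $e_1,e_2,e_3$ is the standard basis. The hat map is given by $\hat yz=y\times z$, its inverse is $(\cdot)^\vee$, and $\operatorname{skew}(X)=\frac12(X-X^T)$.

The vehicle has mass $m$, positive definite inertia matrix $J$, position $x$ and attitude $R\in\mathrm{SO}(3)$. Its motion is governed by

$$
\dot x=v,\qquad m\dot v=-mge_3+Rf_c,\qquad \dot R=R\hat\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau_c. \tag{1}
$$

The torque $\tau_c$ is free. The force $f_c$ should remain in the spherical sector

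$$
\frac{f_c^Te_3}{\|f_c\|}\ge\cos\theta_M>0,\qquad \|f_c\|\le f_M. \tag{2}
$$

## 3 Desired trajectory and tracking errors

Let $(x_d(t),R_d(t))$, $t\ge0$, be a smooth reference, with $v_d=\dot x_d$ and $\dot R_d=R_d\hat\omega_d$. For a positive definite diagonal matrix $K_R$, define

$$
\begin{gathered}
e_x=x-x_d,\qquad e_v=v-v_d,\qquad R_e=RR_d^T,\qquad e_\omega=\omega-\omega_d,\\
\Psi=\tfrac12\operatorname{tr}\big(K_R(I-R_e)\big),\qquad e_R=\operatorname{skew}(K_RR_e)^\vee .
\end{gathered}\tag{3}
$$

Put $G=\operatorname{tr}(K_R)I-K_R$, $c_1=\lambda_m(G)$ and $c_3=\lambda_M(G)$. Thus $c_1$ and $c_3$ are the least and greatest sums of two diagonal entries of $K_R$. They are the constants so named in [5], up to a misprinted index there.

Let $(\eta,q)$ be a unit quaternion of $R_e$, continuous in time, with $\eta(0)\ge0$. Set $Q=\eta I+\hat q$, so that $Qq=\eta q$ and $QQ^T=I-qq^T$. In particular $\|Q\|\le1$. Since $\dot R_e=R_e(R_de_\omega)^\wedge$, Rodrigues' formula and the quaternion kinematics read

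$$
R_e=I+2Q\hat q,\qquad \dot q=\tfrac12QR_de_\omega. \tag{4}
$$

**Proposition 1** (Attitude error identities). *One has*

$$
\Psi=q^TGq,\qquad e_R=Q^TGq, \tag{5}
$$

*and consequently*

$$
\dot\Psi=e_R^TR_de_\omega,\qquad q^Te_R=\eta\Psi, \tag{6}
$$

$$
(c_1-\Psi)\Psi\le\|e_R\|^2\le c_3\Psi. \tag{7}
$$

**Proof.** Insert $R_e=I+2\eta\hat q+2(qq^T-\|q\|^2I)$ in (3). The trace gives $\Psi=q^TGq$, and the skew part is

$$
\hat e_R=\eta(K_R\hat q+\hat qK_R)+K_Rqq^T-qq^TK_R=(\eta Gq-q\times Gq)^\wedge .
$$

This proves (5). Then (6) follows from (4) and $Qq=\eta q$. Finally, $\|e_R\|^2=\|Gq\|^2-\Psi^2$ and $c_1\Psi\le\|Gq\|^2\le c_3\Psi$ give (7). ∎

## 4 Control law and stability results

Let $K_x,K_v,K_\omega$ be positive definite, and let $\psi$ and $\Psi_M$ satisfy $0<\psi<\min\{c_1,\Psi_M\}$. These are standing assumptions. Write $\xi=(e_x,e_v)$ and $K=[\,K_x\ \ K_v\,]$. The control law of [5] is

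$$
f_c=\Big(1-\frac{\Psi}{\Psi_M}\Big)R_d^Tf_c^d,\qquad f_c^d=-K\xi+m(\dot v_d+ge_3), \tag{8}
$$

$$
\tau_c=-R_d^Te_R-K_\omega e_\omega+J\dot\omega_d+\omega_d\times J\omega. \tag{9}
$$

Substitution in (1) gives, with $\Delta=Rf_c-f_c^d$,

$$
J\dot e_\omega=J\omega\times e_\omega-R_d^Te_R-K_\omega e_\omega, \tag{10}
$$

$$
\dot\xi=A\xi+B\Delta,\qquad
A=\begin{bmatrix}0&I\\-K_x/m&-K_v/m\end{bmatrix},\qquad
B=\begin{bmatrix}0\\ I/m\end{bmatrix}. \tag{11}
$$

The matrix $A$ is Hurwitz. Indeed, an eigenvalue $s$ has an eigenvector $(y,sy)$ with $\|y\|=1$, so it is a root of $ms^2+(y^*K_vy)s+y^*K_xy$, whose coefficients are positive.

**Definition 2** (Feasible reference trajectory [5]). The reference is feasible if, for all $t\ge0$,

$$
\frac{(f_c^d)^TR_de_3}{\|f_c^d\|}\ge\cos\theta_M, \tag{12}
$$

$$
\|m(\dot v_d+ge_3)\|\le f_M^d<f_M. \tag{13}
$$

As in [5], condition (12) refers to the solution under consideration. Condition (13) is written as in the appendix of [5], with the factor $m$ on $\dot v_d$.

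The attitude and position energies are

$$
H=\tfrac12e_\omega^TJe_\omega+\Psi,\qquad E=\tfrac12m\|e_v\|^2+\tfrac12e_x^TK_xe_x .
$$

**Proposition 3** (Attitude motion). *If $H(0)<\psi$, then $\Psi(t)\le H(t)\le H(0)$ for all $t\ge0$. If, in addition, $\omega_d$ is bounded, there is $\lambda>0$, independent of the initial condition, such that*

$$
H(t)\le3H(0)\,\mathrm e^{-2\lambda t}. \tag{14}
$$

**Proof.** See Appendix A.1.

The force bound involves the following constants. None of them depends on the reference, on $J$ or on $K_\omega$:

$$
\begin{gathered}
\mu=\sqrt{2\big(\|K_x\|+\|K_v\|^2/m\big)},\qquad \beta=\frac{2}{\sqrt{c_1}}+\frac{1}{\sqrt{\Psi_M}},\\
\gamma=\int_0^\infty\|K\mathrm e^{At}B\|\,dt,\qquad \nu=\gamma\beta f_M .
\end{gathered}\tag{15}
$$

**Proposition 4** (Full motion with arbitrary gains). *Consider (1) under the control law (8)–(9). Assume (13) and $H(0)<\psi$.*

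*(a) If $\omega_d$ is bounded, there are $C,\lambda>0$, independent of the initial condition, such that $z=(e_x,e_R,e_v,e_\omega)$ satisfies*

$$
\|z(t)\|\le C\mathrm e^{-\lambda t}\|z(0)\|,\qquad t\ge0. \tag{16}
$$

*(b) If $0<f_{c_M}\le f_M-f_M^d$ and*

$$
\mu\sqrt{E(0)}+\nu\sqrt{H(0)}<f_{c_M}, \tag{17}
$$

*then $\|K\xi\|<f_{c_M}$ and $\|f_c\|\le f_M$ for all $t\ge0$. If (12) also holds, $f_c$ remains in the sector (2).*

**Proof.** See Appendix A.2.

The set of initial conditions in [5] is described by

$$
V=E+H+p_1e_\omega^Te_R+p_2e_x^Te_v,\qquad
P_{x1}=\begin{bmatrix}\lambda_m(K_x)&-p_2\\-p_2&m\end{bmatrix}. \tag{18}
$$

Here $V$ serves only to name that set and is never differentiated. Any constants with

$$
0\le p_1\le\sqrt{\lambda_m(J)/c_3},\qquad 0\le p_2<\sqrt{m\lambda_m(K_x)} \tag{19}
$$

are allowed. This includes every choice admitted in [5], where $p_2$ obeys (19) and $p_1^2<h_1\lambda_m(J)$ with $h_1\le c_1/c_3^2\le1/c_3$. Put

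$$
k=\max\{\|K_x\|,\|K_v\|\},\qquad \ell=\frac1{\lambda_m(K_x)}+\frac1m .
$$

The next result is [5, Proposition 5], with explicit gains and with the assumption on $\omega_d$ stated.

**Theorem 5** (Exponential stability under the force constraint). *Consider (1) under the control law (8)–(9), with a feasible reference and $0<f_{c_M}\le f_M-f_M^d$. Let the gains satisfy*

$$
\mu^2+4\nu^2\le\ell k^2, \tag{20}
$$

*let $p_1,p_2$ satisfy (19), and let*

$$
H(0)<\psi,\qquad V(0)<\frac{\lambda_m(P_{x1})f_{c_M}^2}{2k^2}. \tag{21}
$$

*Then $f_c$ remains in the sector (2) for all $t\ge0$. If $\omega_d$ is bounded, the zero equilibrium of the tracking errors is exponentially stable, and (16) holds on the set (21).*

*Such gains always exist. The matrices $K_x=ma^2I$ and $K_v=2maI$, with $a>0$, satisfy (20) whenever*

$$
ma^2(a^2-9)\ge7\beta^2f_M^2. \tag{22}
$$

**Proof.** See Appendix A.3.

Condition (22) can be met in either order. One may prescribe $K_R$, $K_\omega$, $\psi$ and $\Psi_M$, and then take $a$ large. One may also fix $\psi>0$ and $a>3$, and then take $c_1$ and $\Psi_M$ large, which leaves the threshold for $V(0)$ unchanged.

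**Remark 6.** Proposition 4(a) allows any initial position error and the whole attitude set $H(0)<\psi$. Condition (17) is more conservative, because it ignores the decay of $\Psi$. Since $\gamma\ge\|KA^{-1}B\|=1$, it implies $\|q(0)\|<\frac12$, that is, an attitude error below $60^\circ$. When an estimate $\Psi(t)\le C^2\mathrm e^{-2\lambda t}H(0)$ is available, the same proofs allow $\gamma$ in (15) to be replaced by $C\lambda^{-1}\sup_{t\ge0}\|K\mathrm e^{At}B\|$.

## 5 Examples

The following examples explain the hypotheses of Theorem 5. They are not used in its proof.

### 5.1 Unbounded desired angular velocity

The gyroscopic term in (10) does no work, but it does enter the derivative of a cross term. It is omitted at that point in [5, Appendix A.1]. When $\omega_d$ is unbounded, it can prevent convergence whatever the gains.

Take $J=I$, $\theta_M>0$, a constant $x_d$, $f_M^d=mg<f_M$ and $R_d(t)=\exp(\mathrm e^t\hat e_3)$. Then $\omega_d=\mathrm e^te_3$. The axis $b_3=Re_3=R_ee_3$ obeys $\dot b_3=R(e_\omega\times e_3)$, and (10) gives

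$$
\frac{d}{dt}\big(2b_3+\mathrm e^{-t}Re_\omega\big)=-\mathrm e^{-t}\big(Re_\omega+R_ee_R+RK_\omega e_\omega\big).
$$

By (7) and the monotonicity of $H$, there is a constant $C$, depending only on the gains, such that

$$
\|b_3(t)-b_3(s)\|\le C\mathrm e^{-s}\sqrt{H(s)},\qquad t\ge s.
$$

Fix $s\ge0$ with $C\mathrm e^{-s}\sqrt{c_3}\le1$, and consider the attitude solution with $q(s)=\varepsilon e_1$, $\eta(s)>0$ and $e_\omega(s)=0$. It has $\|b_3(s)-e_3\|=2\varepsilon$ and $H(s)\le c_3\varepsilon^2$. Hence $\|b_3(t)-e_3\|\ge\varepsilon$ for all $t\ge s$. For small $\varepsilon>0$, relations (4), (5) and (7) show that $e_R$ does not tend to zero.

By continuous dependence on $[0,s]$, $H(0)\to0$ as $\varepsilon\to0$. Choose $\xi(0)=0$ and $f_{c_M}=\min\{f_M-mg,\ mg\sin\theta_M\}$. Then (17) and (21) hold for small $\varepsilon$. Proposition 4(b) gives $\|f_c^d-mge_3\|<mg\sin\theta_M$, so the reference is feasible. All the hypotheses printed in [5] are thus satisfied, and convergence fails.

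### 5.2 Arbitrary position gains

With the threshold in (21), the gains $K_x$ and $K_v$ cannot be arbitrary. Take $m=1$, $K_x=K_v=I$, $p_2\le0.1$, a level hovering reference, $f_M=g+1$ and $f_{c_M}=1$. Zero attitude errors and $e_x(0)=e_v(0)=-0.6\,e_3$ satisfy (21), yet $\|f_c(0)\|=g+1.2>f_M$.

The restriction disappears if the threshold for $V(0)$ is multiplied by a positive factor $\rho<\frac12$. Appendix A.3 then applies with (20) replaced by $\rho(\mu^2+4\nu^2)\le\ell k^2$. Since $\mu^2\le2\ell k^2$, this holds for any $K_x,K_v$ once $c_1$ and $\Psi_M$ are large.

## 6 Conclusions

The stability theorem of [5] has been derived from one attitude estimate and the variation of constants formula. Treating convergence and the force limit separately removes the composite Lyapunov analysis and leaves the single gain condition (20). For feasible references and initial conditions in (21), the force constraint holds regardless of the desired angular velocity. Exponential convergence holds when that velocity is bounded, an assumption that cannot be omitted.

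## A Appendix

### A.1 Proof of Proposition 3

By (6) and (10), $\dot H=-e_\omega^TK_\omega e_\omega\le0$. Hence the attitude solution exists for all $t\ge0$, and $\Psi\le H\le H(0)<\psi$. By (5) and continuity, $\eta\ge\sigma:=\sqrt{1-\psi/c_1}>0$.

Let $\omega_d$ be bounded. Then $\omega=\omega_d+e_\omega$ is bounded, uniformly over $H(0)<\psi$. For $S=q^TR_dJe_\omega$, equations (6) and (10) give

$$
\dot S=-\eta\Psi+\dot q^TR_dJe_\omega+q^TR_d\big(\omega_d\times Je_\omega+J\omega\times e_\omega-K_\omega e_\omega\big).
$$

Here $\eta\Psi\ge\sigma H-\frac\sigma2e_\omega^TJe_\omega$, and each of $\|q\|$, $\|\dot q\|$, $\|e_\omega\|$ is at most a constant times $\sqrt H$. Thus, for some $C>0$ independent of the initial condition,

$$
|S|\le CH,\qquad \dot S\le-\sigma H+C\|e_\omega\|\sqrt H\le-\frac\sigma2H+\frac{C^2}{2\sigma}\|e_\omega\|^2 .
$$

Take $N\ge2C$ with $N\lambda_m(K_\omega)\ge C^2/(2\sigma)$. Then $W=NH+S$ satisfies

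$$
\frac N2H\le W\le\frac{3N}2H,\qquad \dot W\le-\frac\sigma2H\le-\frac{\sigma}{3N}W .
$$

This yields (14) with $\lambda=\sigma/(6N)$. ∎

### A.2 Proof of Proposition 4

By (4) and (8), $\Delta=\big(2Q\hat q-(\Psi/\Psi_M)R_e\big)f_c^d$. Since $c_1\|q\|^2\le\Psi<\Psi_M$,

$$
\|\Delta\|\le\beta\sqrt\Psi\,\|f_c^d\|\le\beta\sqrt\Psi\,\big(f_M^d+\|K\xi\|\big). \tag{A.1}
$$

Given the attitude solution, equation (11) is affine in $\xi$ with continuous coefficients. Its solution therefore exists for all $t\ge0$, and

$$
\xi(t)=\mathrm e^{At}\xi(0)+\int_0^t\mathrm e^{A(t-s)}B\Delta(s)\,ds. \tag{A.2}
$$

#### A.2.1 Exponential stability

Decrease $\lambda$ in (14), if necessary, so that $\|\mathrm e^{At}\|\le M\mathrm e^{-2\lambda t}$ for some $M$. Put $y(t)=\mathrm e^{\lambda t}\|\xi(t)\|$ and $L=\sqrt3M\beta\max\{f_M^d,\|K\|\}/m$. Inserting (A.1) and (14) in (A.2) gives

$$
\begin{aligned}
y(t)&\le M\|\xi(0)\|+L\sqrt{H(0)}\int_0^t\mathrm e^{-\lambda(t-s)}\big(1+\mathrm e^{-\lambda s}y(s)\big)\,ds\\
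&\le M\|\xi(0)\|+\frac L\lambda\sqrt{H(0)}+L\sqrt\psi\int_0^t\mathrm e^{-\lambda s}y(s)\,ds .
\end{aligned}
$$

By Grönwall's inequality,

$$
y(t)\le\mathrm e^{L\sqrt\psi/\lambda}\Big(M\|\xi(0)\|+\frac L\lambda\sqrt{H(0)}\Big).
$$

By (7), $H$ lies between two positive multiples of $\|e_R\|^2+\|e_\omega\|^2$ when $\Psi\le\psi$. Together with (14), this proves (16).

#### A.2.2 Boundedness of the control force

The Cauchy–Schwarz inequality gives $\|K\xi\|\le\mu\sqrt E$. Along solutions of $\dot\xi=A\xi$ one has $\dot E=-e_v^TK_ve_v\le0$. Hence $\|K\mathrm e^{At}\xi(0)\|\le\mu\sqrt{E(0)}$ for all $t\ge0$, and in particular $\|K\xi(0)\|<f_{c_M}$.

Suppose that $\|K\xi\|$ reaches $f_{c_M}$ for the first time at $t$. On $[0,t]$, estimate (A.1) gives $\|\Delta\|\le\beta f_M\sqrt{H(0)}$. Then (A.2) and (17) imply

$$
\|K\xi(t)\|\le\mu\sqrt{E(0)}+\gamma\beta f_M\sqrt{H(0)}<f_{c_M},
$$

a contradiction. Thus $\|K\xi\|<f_{c_M}$ and $\|f_c^d\|\le f_M$ at all times.

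Finally, $f_c$ is $R_d^Tf_c^d$ multiplied by a number in $(0,1]$. Therefore $\|f_c\|\le f_M$, and (12) is exactly the angular condition in (2). ∎

### A.3 Proof of Theorem 5

#### A.3.1 Initial conditions

By Proposition 4, it suffices to show that (20) and (21) imply (17). Put $r=p_2/\sqrt{m\lambda_m(K_x)}<1$. By (7) and (19),

$$
p_2|e_x^Te_v|\le rE,\qquad p_1|e_\omega^Te_R|\le\sqrt{2(H-\Psi)\Psi}\le\frac H{\sqrt2}\le\frac34H .
$$

Hence $V\ge(1-r)(E+H/4)$. The Rayleigh quotient of $P_{x1}$ at the vector $\big(\lambda_m(K_x)^{-1/2},\,m^{-1/2}\big)$ gives $\lambda_m(P_{x1})\le2(1-r)/\ell$. So (21) implies $E(0)+H(0)/4<f_{c_M}^2/(\ell k^2)$. By the Cauchy–Schwarz inequality and (20),

$$
\Big(\mu\sqrt{E(0)}+\nu\sqrt{H(0)}\Big)^2\le(\mu^2+4\nu^2)\Big(E(0)+\frac{H(0)}4\Big)<f_{c_M}^2 .
$$

#### A.3.2 Existence of the gains

For $K_x=ma^2I$ and $K_v=2maI$, the impulse response from $\Delta$ to $e_x$ is $m^{-1}t\,\mathrm e^{-at}I$. Thus $K\mathrm e^{At}B=a(2-at)\mathrm e^{-at}I$, and

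$$
\gamma=1+2\mathrm e^{-2},\qquad \mu^2=10ma^2,\qquad \ell k^2\ge ma^2+ma^4 .
$$

Since $4\gamma^2<7$, condition (22) implies (20). ∎
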